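# Deep ReLU expression for almost-periodic elliptic problems: lower bounds and a threshold in the amplitude decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem on the unit cube of $\mathbb R^d$ with a bounded source. The scalar coefficient is a dominant Lipschitz term plus a series of waves, the $n$th of which has a Lipschitz amplitude $O(n^{-p})$, $p>1$, and an arbitrary frequency $O(n^q/\varepsilon)$. We bound the worst-case size of a ReLU network that approximates the gradient of the solution within $\delta$ in $L^2$. Put $\alpha_*=2/(2p-1)$. For small $\delta$ and $\varepsilon\le\delta^5$ we prove the lower bound $c(\delta^{-d/2}+|\log\varepsilon|+\delta^{-\alpha_*/2}|\log\varepsilon|^{1/2})$. For every $\alpha>\alpha_*$ we construct networks of size $O(\delta^{-d/2}+\delta^{-\alpha}+|\log\varepsilon|)$, with unrestricted depth and weights. Hence the optimal size has order $\delta^{-d/2}+|\log\varepsilon|$ if $p>\frac12+\frac2d$, and this fails if $p<\frac12+\frac2d$. We also give nearly matching bounds for limited depth and for weights of limited word length.

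## 1. Introduction

A deep ReLU neural network (DNN) can reproduce an oscillation of wavelength $\varepsilon$ with $O(|\log\varepsilon|)$ weights. Hoang and Schwab [8] used this fact to bound the size of DNNs for multiscale elliptic problems. For a one-dimensional almost-periodic coefficient with amplitudes $O(n^{-p})$, they approximate $u'$ within $\delta$ in $L^2$ by a network of size

$$O\big(\delta^{-1}+\delta^{-1/(p-1)}|\log\varepsilon|\big). \tag{1.1}$$

This is their Theorem 5.3, whose proof takes $p>2$.

The product in (1.1) arises because every retained frequency receives its own subnetwork. Unrelated frequencies have no common period, so one may expect the product to be unavoidable. We examine how far (1.1) can be improved, in any space dimension. The product turns out to be necessary for short weights and unnecessary for long ones. In both cases the critical exponent is $2/(2p-1)$.

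**1.1. Previous Results.** The closest result is (1.1). The two-scale result [8, Thm. 4.3] allows $d\ge2$, but it needs periodicity and its error contains a term $\varepsilon^{1/2}$. Tensor approximations for periodic, separated scales are studied in [9]. Networks for coarse-scale surrogates are studied in [10], and bounds that depend on derivatives of the coefficient appear in [12]. Quantitative homogenization with finitely many arbitrary frequencies is developed in [14].

A single cosine is emulated in [5]. The construction for Fourier-like sums in [4, Sec. 6] pays the logarithm of the frequency once per term. For functions with one derivative and no fine scale, the optimal size $\delta^{-d/2}$ is due to Yarotsky [19] and Siegel [15].

We use several known ideas:

- bit extraction [2], and its trade-off with word length [17];
- counting of linear pieces [16], and lower bounds by pseudo-dimension [11];
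- summability of Taylor coefficients of parametric solutions [3];
- representation of multiscale solutions by modulated waves [13].

Lemma 2.3 adapts the covering argument of Cartan's lemma. Lemma 3.3 uses the device of performing many short additions in one long word, as in Kronecker substitution.

**1.2. Contributions.** We consider the class (2.1)–(2.3) below, which is the class of [8, Thm. 5.3] transferred to the Dirichlet problem on $(0,1)^d$ with bounded source. As in that theorem, the output of the ReLU network approximates the gradient in $L^2$. There is no Diophantine condition and no homogenization error. With logarithms to base 2, put

$$\alpha_*=\frac{2}{2p-1},\qquad B=\log\frac1\varepsilon,\qquad \ell=\log\frac B\delta,\qquad H=\delta^{-d}+\delta^{-\alpha_*}B. \tag{1.2}$$

For small $\delta$ we prove the following statements about the worst-case size.

1. For $\varepsilon\le\delta^5$ it is at least $c(B+\sqrt H)$, whatever the depth and the weights.
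2. The infimum of the exponents $\gamma$ for which size $O(\delta^{-\gamma}+B)$ suffices is $\max\{d/2,\alpha_*\}$. The law $\delta^{-d/2}+B$ holds above $p=\frac12+\frac2d$ and fails below it. The threshold is $5/2$, $3/2$, $7/6$ for $d=1,2,3$.
3. For $\varepsilon\le\delta^5$ and $P$-bit weights with $C\ell\le P\le B$, it is $B+H/P$ up to a factor $C\delta^{-\eta}\ell$, for any $\eta>0$.

The results also hold for the two-point problem of [8] with $f\in L^2$.

**1.3. Structure of this paper.** Section 2 introduces the model problem and decomposes its solutions into wave packets. Section 3 contains the network constructions and a capacity bound. The main theorems are proved in Section 4. Section 5 treats the two-point problem and lists what remains open.

Constants $c,C$ may depend on the parameters of the class and on freely chosen exponents such as $\alpha,\eta$. They never depend on $\delta$, $\varepsilon$, $P$ or the particular data. Distances between frequencies are taken in the maximum norm.

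## 2. Almost-periodic Model Elliptic Problem

Let $D=(0,1)^d$. Fix $p>1$, $q\ge0$ and $c_0,a_->0$. Put $A=a_-+2c_0\sum_{n\ge1}n^{-p}$ and fix $A_1\ge A$. For $0<\varepsilon\le1/2$ consider

$$a(x)=a_0(x)+\sum_{n\ge1}\Big[a_n(x)\cos\frac{\xi_n\cdot x}{\varepsilon}+b_n(x)\sin\frac{\zeta_n\cdot x}{\varepsilon}\Big], \tag{2.1}$$

where

$$a_0\ge A,\quad \|a_0\|_{W^{1,\infty}}\le A_1,\quad \|a_n\|_{W^{1,\infty}},\|b_n\|_{W^{1,\infty}}\le c_0n^{-p},\quad |\xi_n|,|\zeta_n|\le c_0n^q. \tag{2.2}$$

Let $\mathcal U_\varepsilon$ be the set of all solutions $u\in H^1_0(D)$ of

$$-\nabla\cdot(a\nabla u)=f,\qquad \|f\|_{L^\infty(D)}\le1, \tag{2.3}$$

with such a coefficient. This set grows as $\varepsilon$ decreases.

Passing to exponentials, we write $a-a_0=\sum_{m\ge1}\psi_m$, where

$$\psi_m=c_m(x)e^{\mathrm i\kappa_m\cdot x},\qquad \|c_m\|_{W^{1,\infty}}\le\beta_m:=\tfrac{c_0}2\lceil m/4\rceil^{-p},\qquad |\kappa_m|\le c_0m^q/\varepsilon .$$

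Then $\sum_m\beta_m<A$. We extend $a_0$ and $c_m$ to $\mathbb R^d$ by composing with the nearest-point projection onto $\overline D$.

**2.1. A weighted expansion.** Let $\rho(t)=\min\{t,1-t\}$. Let either $\Omega=D$ and $\mu=0$, or $\Omega=\Omega_j:=\{x\in\mathbb R^d:0<x_i<1\text{ for }i\ne j\}$ and $\mu>0$. Define $W_\Omega=\prod_i\rho(x_i)^{-s}$, with the product over the directions in which $\Omega$ is bounded, and

$$\|v\|_\Omega^2=\|W_\Omega\nabla v\|_{L^2}^2+\mu^2\|W_\Omega v\|_{L^2}^2 .$$

**Lemma 2.1.** *Let $s>0$ be small, and let $v\in H_0^1(\Omega)$ solve $-\nabla\cdot(a_0\nabla v)+A\mu^2v=\nabla\cdot F+\mu g$. Then, with $C$ independent of $s$ and $\mu$,*

$$\|v\|_\Omega\le\frac{1+Cs}{A}\big(\|W_\Omega F\|_{L^2}^2+\|W_\Omega g\|_{L^2}^2\big)^{1/2}.$$

*Moreover, $\|W_\Omega v/\rho(x_i)\|_{L^2}\le C\|v\|_\Omega$ for every bounded direction $i$.*

*Proof.* Let $W=\prod_i(\rho(x_i)+t)^{-s}$ with $t>0$, so that $|\partial_iW|\le sW/\rho(x_i)$. Hardy's inequality gives

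$$\|Wv/\rho(x_i)\|_{L^2}\le2\|W\partial_iv\|_{L^2}+2s\|Wv/\rho(x_i)\|_{L^2}.$$

For $s\le1/4$ the last term can be absorbed, and so $\|v\nabla W\|_{L^2}\le Cs\|W\nabla v\|_{L^2}$. Test the equation with $W^2\bar v$, use this bound on the terms containing $\nabla W$, and let $t\to0$. □

We fix $s\in(0,1/4]$ so small that the numbers $\theta_m=(1+Cs)\beta_m/A$ have sum less than 1. For finite words $w$ with letters in $\mathbb N$, define $u_w\in H^1_0(D)$ by

$$-\nabla\cdot(a_0\nabla u_\emptyset)=f,\qquad -\nabla\cdot(a_0\nabla u_{wm})=\nabla\cdot(\psi_m\nabla u_w).$$

Let $\theta_w$ be the product of the $\theta_m$ over the letters of $w$. Since $f$ is the divergence of a bounded field, Lemma 2.1 gives

$$\|u_w\|_D\le C\theta_w,\qquad u=\sum_wu_w. \tag{2.4}$$

For a finitely supported multi-index $\nu$, let $u_\nu$ be the sum of the $u_w$ over the $|\nu|!/\nu!$ words in which each letter $m$ occurs $\nu_m$ times. Put

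$$\langle\nu\rangle=\prod_m(1+\nu_m),\qquad \gamma_\nu=(1+|\nu|)^2\frac{|\nu|!}{\nu!}\theta^\nu .$$

We claim that

$$\sum_\nu\langle\nu\rangle^d\gamma_\nu^\vartheta<\infty\qquad\text{for }1/p<\vartheta<1. \tag{2.5}$$

By [3, Thm. 7.2], the sequence $(|\nu|!\,\tilde\theta^\nu/\nu!)_\nu$ is $\vartheta$-summable whenever $\tilde\theta\ge0$ is $\vartheta$-summable and $\sum_m\tilde\theta_m<1$. Since $1+|\nu|\le\langle\nu\rangle$, we only have to absorb a fixed power $\langle\nu\rangle^k$. Use $(1+\nu_m)^k\le2^{k\nu_m}$ for $m>m_0$, and $(1+\nu_m)^k\le C_t(1+t)^{\nu_m}$ for $m\le m_0$. For large $m_0$ and small $t$, the correspondingly enlarged sequence $\tilde\theta$ still has sum less than 1. This proves (2.5).

**2.2. Localization in space and frequency.** Partition $(0,1)$ into the intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their mirror images. Their products form a partition $\mathcal Q$ of $D$ into dyadic boxes, and

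$$\sum_{Q\in\mathcal Q}|Q|^t<\infty\qquad\text{for every }t>0. \tag{2.6}$$

Let $Q\in\mathcal Q$ have sides $h_1,\dots,h_d$, and let $Q^*$ be the concentric box with doubled sides. Let $y_Q$ map $Q^*$ onto $[0,1]^d$ by translating and scaling the coordinates. Choose a smooth cutoff $\chi_Q$, equal to 1 on $Q$ and supported inside $Q^*$, with $|\partial_j\chi_Q|\le C/h_j$. We regard

$$G_{Q,\nu}=|Q^*|^{1/2}(\chi_Q\nabla u_\nu)\circ y_Q^{-1}$$

as a function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The set

$$\Lambda_{Q,\nu}=\prod_{j=1}^d\Big\{\frac{h_j}\pi\sum_m\nu'_m\kappa_{m,j}:\ 0\le\nu'\le\nu\Big\}$$

has at most $\langle\nu\rangle^d$ points.

**Lemma 2.2.** *For all $Q$ and $\nu$,*

$$\Big(\sum_{z\in\mathbb Z^d}\big(1+\operatorname{dist}(z,\Lambda_{Q,\nu})\big)^2|\widehat G_{Q,\nu}(z)|^2\Big)^{1/2}\le C|Q|^s\gamma_\nu. \tag{2.7}$$

*Proof.* Fix a direction $j$ and put $h=h_j$, $\Omega=\Omega_j$, $\mu=1/h$. Choose a cutoff $\chi(x_j)$ that equals 1 on $Q^*$, is supported where $h/4\le\rho(x_j)\le3h$, and satisfies $|\chi^{(k)}|\le Ch^{-k}$ for $k\le2$. On its support $W_D$ is comparable to $h^{-s}W_\Omega$. By (2.4) and Lemma 2.1,

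$$\|W_\Omega\nabla u_w\|_{L^2(D\cap\operatorname{supp}\chi)}+h^{-1}\|W_\Omega u_w\|_{L^2(D\cap\operatorname{supp}\chi)}\le Ch^s\theta_w. \tag{2.8}$$

Let $v_w=\chi u_w\in H^1_0(\Omega)$ and $\mathcal L=-\nabla\cdot a_0\nabla+Ah^{-2}$. For $w=w'm$, the product rule gives

$$\mathcal Lv_w=\nabla\cdot(\psi_m\nabla v_{w'})-\nabla\cdot(\psi_mu_{w'}\nabla\chi)+\big[g_w-\nabla\cdot(a_0u_w\nabla\chi)\big],$$

where

$$g_w=Ah^{-2}\chi u_w-(a_0\nabla u_w+\psi_m\nabla u_{w'})\cdot\nabla\chi .$$

For the empty word, the terms with $\psi_m$ are absent and $g_w$ also contains $\chi f$. In all cases $h\|W_\Omega g_w\|_{L^2}\le Ch^s\theta_w$. Inverting $\mathcal L$ on the three terms separately, we write

$$v_w=T_mv_{w'}+v_w^1+v_w^0. \tag{2.9}$$

Set $[v]_\lambda=h\|(\partial_j-\mathrm i\lambda)v\|_\Omega$. Both $\Omega$ and $W_\Omega$ are invariant under translation in direction $j$. We may therefore apply $\partial_j-\mathrm i\lambda$ to each of the three equations and use Lemma 2.1. This is justified by the difference quotients $(e^{-\mathrm i\lambda t}v(\cdot+te_j)-v)/t$. We use $\partial_jg_w=\nabla\cdot(g_we_j)$, the bound (2.8), and

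$$(\partial_j-\mathrm i\lambda-\mathrm i\kappa_{m,j})(\psi_mF)=\psi_m(\partial_j-\mathrm i\lambda)F+(\partial_jc_m)e^{\mathrm i\kappa_m\cdot x}F .$$

The terms containing $\partial_ja_0$ are controlled by the undifferentiated estimates. The result is

$$\|v^0_w\|_\Omega+[v_w^0]_0+\|v^1_w\|_\Omega+[v^1_w]_{\kappa_{m,j}}\le Ch^s\theta_w,$$

$$\|T_mv\|_\Omega\le\theta_m\|v\|_\Omega,\qquad [T_mv]_{\lambda+\kappa_{m,j}}\le\theta_m\big([v]_\lambda+C\|v\|_\Omega\big).$$

Iterating (2.9) writes $v_w$ as a sum of $2|w|+1$ functions $v$. Each satisfies

$$\|v\|_\Omega+[v]_\lambda\le C(1+|w|)h^s\theta_w,$$

where $\lambda$ is the sum of the $\kappa_{m,j}$ over some terminal segment of $w$, possibly empty.

On $Q^*$ we have $W_\Omega\ge c(h/|Q|)^s$. Thus $V=\chi_Q\nabla v$ satisfies

$$\|V\|_{L^2}+h\|(\partial_j-\mathrm i\lambda)V\|_{L^2}\le C(1+|w|)|Q|^s\theta_w .$$

By Parseval's identity on $Q^*$, this bounds the Fourier coefficients of $V$ with the weight $1+|z_j-h\lambda/\pi|$. Sum over the pieces $v$ and over the words belonging to $\nu$, using $\chi_Q\nabla v_w=\chi_Q\nabla u_w$. This gives (2.7) with the distance from $z_j$ to the $j$th factor of $\Lambda_{Q,\nu}$. Summing over $j$ completes the proof. □

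The next lemma merges nearby frequencies and uses the orthogonality of distant ones. It is the source of the exponent $2/(2p-1)$.

**Lemma 2.3.** *Let $0<\vartheta<1$ and $\alpha>2\vartheta/(2-\vartheta)$. Let $G=\sum_\nu G_\nu$ be a finite sum on $\mathbb T^d$. Suppose that, for nonempty finite sets $\Lambda_\nu\subset\mathbb R^d$ and numbers $\omega_\nu>0$,*

$$\big\|(1+\operatorname{dist}(\cdot,\Lambda_\nu))\widehat G_\nu\big\|_{\ell^2}\le\omega_\nu,\qquad\sum_\nu(\#\Lambda_\nu)\,\omega_\nu^\vartheta\le1 .$$

*Then for $0<t\le1$ there are finitely many $r_k\ge1$, points $z_k\in\mathbb Z^d$ within $2/t$ of $\bigcup\Lambda_\nu$, and trigonometric polynomials $g_k$ of degree at most $3r_k$ in each variable, such that*

$$\Big\|G-\sum_ke^{2\pi\mathrm iz_k\cdot y}g_k\Big\|_{L^2}\le Ct,\qquad\|g_k\|_{L^2}\le\frac C{r_k},\qquad\sum_k(tr_k)^\alpha\le C .$$

*Proof.* Let $\mathfrak m$ be the measure obtained by placing, for every $\nu$, mass $\omega_\nu^{2-\vartheta}$ at each point of $\Lambda_\nu$. Its total mass is at most 1. Put $U(z)=\int(1+|z-\lambda|)^{-2}\,d\mathfrak m(\lambda)$. By Cauchy–Schwarz,

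$$|\widehat G(z)|^2\le U(z)\sum_\nu\omega_\nu^{\vartheta-2}\big(1+\operatorname{dist}(z,\Lambda_\nu)\big)^2|\widehat G_\nu(z)|^2 .$$

Hence $\sum_z|\widehat G(z)|^2/U(z)\le1$.

Let $\vartheta'=\vartheta/(2-\vartheta)<1$, so that $\alpha/\vartheta'>2$. Consider closed balls with centre in $\mathbb Z^d$ and radius $r\in\{1,2,4,\dots\}$. Call such a ball *$j$-heavy* if its mass exceeds $(2^{-j}r)^{\alpha/\vartheta'}$. A $j$-heavy ball has $r<2^j$, and there are only finitely many of them. If $z$ is not the centre of one, then

$$U(z)\le4\sum_rr^{-2}\min\{1,(2^{-j}r)^{\alpha/\vartheta'}\}\le C4^{-j}.$$

By the Vitali covering lemma, there are disjoint $j$-heavy balls $E_{j,i}$, of radii $r_{j,i}$, whose triples cover all $j$-heavy balls. The part of $\widehat G$ outside these triples therefore has norm at most $C2^{-j}$. Disjointness and subadditivity of $x\mapsto x^{\vartheta'}$ give

$$\sum_i(2^{-j}r_{j,i})^\alpha\le\sum_i\mathfrak m(E_{j,i})^{\vartheta'}\le\sum_\nu(\#\Lambda_\nu)\,\omega_\nu^\vartheta\le1 .$$

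There are no $0$-heavy balls. Choose $J$ with $2^{-J}\le t<2^{1-J}$. Assign each frequency covered at one of the levels $1,\dots,J$ to the first such level $j$, and to one triple of that level containing it. The part of $G$ assigned to a triple is a modulated polynomial of degree at most $3r_{j,i}$. Its frequencies are uncovered at level $j-1$, so its norm is at most $C2^{-j}\le C/r_{j,i}$. The unassigned part has norm at most $Ct$. Finally,

$$\sum_{j,i}(tr_{j,i})^\alpha\le\sum_{j\le J}(t2^j)^\alpha\le C.\qquad\square$$

**Proposition 2.4.** *Let $\alpha>\alpha_*$, $0<\delta\le1/2$ and $u\in\mathcal U_\varepsilon$. Then $\nabla u$ is within $C\delta$ in $L^2(D)$ of a sum of packets*

$$\operatorname{Re}\sum_{k=1}^K\mathbf 1_{Q_k}(x)\,|Q_k^*|^{-1/2}g_k(y_{Q_k}(x))\,e^{2\pi\mathrm i\lambda_k\cdot x}. \tag{2.10}$$

*Here $Q_k\in\mathcal Q$, $|Q_k|\ge\delta^C$ and $|\lambda_k|\le\delta^{-C}/\varepsilon$. Each $g_k$ is a $\mathbb C^d$-valued trigonometric polynomial of degree at most $3r_k$, with $r_k\ge1$ and $\|g_k\|_{L^2}\le C/r_k$. For every fixed $\gamma\ge0$,*

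$$\sum_{k=1}^Kr_k^\gamma\le C\delta^{-\max\{\alpha,\gamma\}}. \tag{2.11}$$

*In particular, $K\le C\delta^{-\alpha}$.*

*Proof.* Discard from (2.4) all words longer than $C\log(1/\delta)$ and all words containing a letter above $\delta^{-C}$. Since $\sum\theta_m<1$ and $\sum_{m>m_0}\theta_m\le Cm_0^{1-p}$, this costs $O(\delta)$ in $H^1$. Finitely many $\nu$ remain.

Choose $\vartheta\in(1/p,1)$ with $2\vartheta/(2-\vartheta)<\alpha$. Put $t_Q=\delta|Q|^{-s/2}$. If $t_Q\le1$, apply Lemma 2.3 with $t=t_Q$ to $(C|Q|^s)^{-1}\sum_\nu G_{Q,\nu}$. Its hypotheses hold by (2.5) and (2.7). If $t_Q>1$, approximate by zero on $Q$.

In either case the error on $Q$ is at most $C\delta|Q|^{s/2}$, and these errors sum to $O(\delta)$ by (2.6). The retained boxes have $|Q|\ge\delta^{2/s}$. Together with the truncation, this gives the bound on $\lambda_k$. Moreover,

$$\sum_k(\delta r_k)^\alpha\le C\sum_Q|Q|^{s\alpha/2}\le C .$$

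This implies (2.11), because $1\le r_k\le C/\delta$. □

## 3. Deep ReLU neural networks

As in [8], a network alternates affine maps with the componentwise activation $\sigma(t)=\max\{t,0\}$. Its *depth* is the number of affine maps. Its *size* is the number of nonzero weights, including biases. It has *$P$-bit weights* if all weights lie in $2^{-P}\mathbb Z\cap[-2^P,2^P]$. The network itself is evaluated exactly.

We describe networks by *programs* with a bounded number of real registers. A step applies an affine map to the registers, or applies $\sigma$ to one of them. Since $t=\sigma(t)-\sigma(-t)$, a program with $n$ steps gives a network of bounded width and of size and depth $O(n)$, with the same word length.

Clipping to an interval takes $O(1)$ steps. So does multiplication of $t\in[-Y,Y]$ by $\chi\in\{0,1\}$, because $\chi t=\sigma(t-Y(1-\chi))-\sigma(-t-Y(1-\chi))$.

**Lemma 3.1.** *Let $0<t\le1/2$ and $Y\ge1$.*

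*(i) Products on $[-Y,Y]^2$ can be computed within $t$ in $O(\log(Y/t))$ steps, with weights of $O(\log(Y/t))$ bits.*

*(ii) The functions $\cos2\pi x$ and $\sin2\pi x$ on $[0,1]$ can be computed within $t$ in $O(\log^2(1/t))$ steps, with weights of $O(\log(1/t))$ bits.*

*(iii) For $g\in H^m((0,1)^d)$ and $n\ge1$, a program with $O(n)$ steps and real weights approximates $g$ in $L^2$ within $C_m\|g\|_{H^m}n^{-2m/d}$.*

Part (i) is the construction of [18, Prop. 3]. Part (ii) follows from (i) by Horner's scheme with rounded Taylor coefficients; compare [5]. Part (iii) is [15, Thm. 1].

We read binary digits as in [2]. Let $\Theta_m(t)$ be $2^m(t-\frac12)+1$, clipped to $[0,1]$. For $t\in[0,1)$ outside $(\frac12-2^{-m},\frac12)$, this is the first digit of $t$, and $2t-\Theta_m(t)$ is the remainder. Iteration reads every number in $2^{-m}\mathbb Z\cap[0,1)$ exactly. Since doubling modulo 1 preserves measure, it also reads the first $n$ digits of a real $t$ correctly outside a set of measure at most $n2^{-m}$.

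**Lemma 3.2.** *Let $n$ be a power of two and $P\ge1+\log n$. For any table of $n$ bits, a program with $P$-bit weights returns the entry with a given index in $O(n/P+\sqrt n)$ steps.*

*Proof.* Let $v$ be the largest power of two not exceeding $\min\{P,\sqrt n\}$. Store the table in $n/v$ binary fractions $Z_{i'}$ of $v$ digits each. Split the index as $vi+j$ by reading its digits. Accumulate $Z_i=\sum_{i'}Z_{i'}\sigma(1-|i-i'|)$. Then read the digits $z_0,\dots,z_{v-1}$ of $Z_i$ and accumulate $\sum_{j'}\sigma(z_{j'}-|j-j'|)$. □

The next lemma lets unrelated frequencies share one pass through the digits of $x$.

**Lemma 3.3.** *Let $n,m,K\in\mathbb N$ with $dn\le2^m$, and let $\lambda_1,\dots,\lambda_K\in\mathbb R^d$ satisfy $|\lambda_k|\le2^{n-m}$. There is a program with $2mK$-bit weights that performs $O(n)$ steps and then delivers $t_1,\dots,t_K$ successively, in $O(m)$ steps each. For $x\in D$ outside a set of measure at most $dn2^{-m}$, which does not depend on the $\lambda_k$,*

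$$t_k\in[0,1),\qquad\operatorname{dist}(t_k-\lambda_k\cdot x,\mathbb Z)\le2dn2^{-m}\qquad(1\le k\le K).$$

*Only one register has to be kept between deliveries.*

*Proof.* Read the first $n$ digits $x_{ij}$ of each coordinate $x_i$ with $\Theta_m$. With $\{\cdot\}$ denoting the fractional part, put

$$N_{kij}=\big\lfloor2^m\{2^{-j}\lambda_{k,i}\}\big\rfloor,\qquad Y_k=\sum_{i,j}x_{ij}N_{kij}.$$

Then $Y_k$ is an integer in $[0,2^{2m})$, and

$$\operatorname{dist}(2^{-m}Y_k-\lambda_k\cdot x,\mathbb Z)\le dn2^{-m}+d|\lambda_k|2^{-n}\le2dn2^{-m}.$$

While the digits are being read, accumulate the single number

$$Z=\sum_{i,j}x_{ij}\Big(\sum_{k=1}^K2^{-2mk}N_{kij}\Big)=\sum_{k=1}^K2^{-2mk}Y_k .$$

Each bracket is one weight, so this takes $O(n)$ steps. The binary expansion of $Z$ is the concatenation of the $2m$-digit expansions of $Y_1,\dots,Y_K$. To deliver $t_k=\{2^{-m}Y_k\}$, read the next $2m$ digits of $Z$ with $\Theta_{2mK}$. Discard the first $m$ of them and assemble the rest into a binary fraction. □

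For the lower bounds we use two known facts. A fixed ReLU architecture with $O(M)$ weights and neurons and depth $L$ has pseudo-dimension at most $C\min\{M^2,ML\log2M\}$ [1]. A class of $[0,1]$-valued functions of pseudo-dimension $V$ has at most $e(V+1)(2e/t)^V$ members that are pairwise $t$-separated in $L^1$ of a probability measure [7].

**Lemma 3.4.** *Let $\varphi_1,\dots,\varphi_J$ be real functions on a cube with normalized measure, with $\|\varphi_i\|_{L^4}\le C'$ and $\|\varphi_i-\varphi_j\|_{L^2}\ge c'$ for $i\ne j$. There is $c_*=c_*(c',C')>0$ with the following property. Suppose that, for one affine map $T$, each $\varphi_i$ is within $c_*$ in $L^2$ of $T\circ\Phi_i$, where $\Phi_i$ is a scalar network of size at most $M$ and depth at most $L$. Then*

$$\log J\le C\min\{M^2,ML\log2M\}.$$

*If the weights have $P$ bits, then also $\log J\le CM(P+\log2M)$.*

*Proof.* Since $\|g\|_{L^2}^3\le\|g\|_{L^1}\|g\|_{L^4}^2$, the $\varphi_i$ are $8c_*$-separated in $L^1$ for a suitable $c_*$. Clipping at height $C'^2/c_*$ changes each by at most $c_*$ in $L^1$. The clipped functions $T\circ\Phi_i$ are therefore $4c_*$-separated.

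Delete all neurons with no nonzero incoming weight or bias. At most $M$ neurons remain, and a network with an empty layer is constant. So it suffices to consider $2^{CM\log2M}$ architectures. Applying $T$ and clipping does not increase the pseudo-dimension, and the two facts above give the first bound. With $P$-bit weights, each architecture realizes at most $2^{CMP}$ functions. □

## 4. DNN expression rates for almost-periodic elliptic equations

We say that a network $\Phi:\mathbb R^d\to\mathbb R^d$ *expresses $u$ to accuracy $\delta$* if $\|\nabla u-\Phi\|_{L^2(D)}\le\delta$. Its architecture and weights may depend on $u$ in any way. Recall the notation (1.2).

**Theorem 4.1.** *There are $c,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $\varepsilon\le\delta^5$. If every $u\in\mathcal U_\varepsilon$ is expressed to accuracy $\delta$ by a network of size at most $M$ and depth at most $L$, then*

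$$M\ge c\,(B+\sqrt H),\qquad ML\log2M\ge cH .$$

*If these networks have $P$-bit weights, then also $M(P+\log2M)\ge cH$.*

*Proof.* *Step 1: waves in the coefficient are visible in the gradient.* Choose $u_0\in C_c^\infty(D)$ with $\|A\Delta u_0\|_{L^\infty}\le1$ and with $\partial_1u_0$ equal to a constant $c_1>0$ on $D'=(\frac14,\frac34)^d$. Let $f=-A\Delta u_0$. Consider an admissible coefficient $a=A+\psi(x_1)$ with $\psi=\Psi'$, and put $\tilde u=u_0-\Psi\,\partial_1u_0/A$. With $\nabla'=(0,\partial_2,\dots,\partial_d)$,

$$a\nabla\tilde u=A\nabla u_0+\psi\nabla'u_0-A^{-1}\psi^2\,\partial_1u_0\,e_1-A^{-1}a\Psi\nabla\partial_1u_0 .$$

The divergence of the second term is

$$\psi\Delta'u_0=\partial_1(\Psi\Delta'u_0)-\Psi\,\partial_1\Delta'u_0,$$

whose $H^{-1}$ norm is $O(\|\Psi\|_{L^2})$. The energy estimate for $u-\tilde u$ gives

$$\|\partial_1u-c_1(1-\psi/A)\|_{L^2(D')}\le C\big(\|\psi\|_{L^4}^2+\|\Psi\|_{L^2}\big). \tag{4.1}$$

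*Step 2: many frequencies.* Let $R=\lfloor c_0/(8\pi\varepsilon)\rfloor$. By [6] there is a set $\Sigma\subset[R,2R]$ of at least $c\sqrt R$ integers whose sums $k+k'$, $k\le k'$, are distinct. For $S\subset\Sigma$ with $N$ elements put

$$\varphi_S(x)=N^{-1/2}\sum_{k\in S}\cos4\pi kx_1 .$$

Distinctness of the sums gives $\|\sum_{k\in S}e^{4\pi\mathrm ikx_1}\|_{L^4}^4\le2N^2$. Hence $\|\varphi_S\|_{L^4}\le2$, both on $D$ and on $D'$ with normalized measure.

For $0<\tau\le c_0N^{1/2-p}$, the coefficient $A+\tau\varphi_S$ satisfies (2.2). Let $\Phi$ express its solution to accuracy $\delta$. By (4.1), an affine map $T$ independent of $S$ satisfies

$$\|T\circ\Phi_1-\varphi_S\|_{L^2(D')}\le C(\delta/\tau+\tau+\varepsilon), \tag{4.2}$$

where $\Phi_1$ is the first component of $\Phi$. Take $\tau=C_2\delta$ and $N=\lfloor(c_0/\tau)^{\alpha_*}\rfloor$. If $C_2$ is large and $\delta_0$ is then chosen small, the error in (4.2) is below the constant $c_*$ of Lemma 3.4.

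Since $\alpha_*<2$ and $\varepsilon\le\delta^5$, we have $\#\Sigma/N\ge c\varepsilon^{-1/10}$. A random $N$-element subset of $\Sigma$ meets a given one in more than $N/2$ points with probability at most $2^N(N/\#\Sigma)^{N/2}$. Greedy selection therefore yields $2^{cNB}$ sets whose pairwise intersections have at most $N/2$ points. For two such sets, $\|\varphi_S-\varphi_{S'}\|_{L^2}^2\ge1/2$. By Lemma 3.4, each of $M^2$, $ML\log2M$ and, for $P$-bit weights, $M(P+\log2M)$ is at least $c\delta^{-\alpha_*}B$.

*Step 3: the slow scale.* Take $a=A$ and a nonzero $\phi\in C_c^\infty(D)$ with $\|A\Delta\phi\|_{L^\infty}\le1$. Divide $D$ into cubes $x^i+hD$, where $1/h\in\mathbb N$. For every choice of signs,

$$u=h^2\sum_i\pm\phi\big((x-x^i)/h\big)$$

belongs to $\mathcal U_\varepsilon$. There are $2^{ch^{-d}}$ sign vectors that differ pairwise in at least a quarter of their entries. The corresponding functions $\partial_1u/h$ are uniformly bounded and uniformly separated in $L^2$. Take $h$ comparable to a large multiple of $\delta$. Lemma 3.4 bounds the same three quantities below by $c\delta^{-d}$.

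*Step 4: one frequency.* Use (4.2) with $N=1$ and a small fixed $\tau$. By Fubini's theorem, on some segment of $D'$ parallel to $e_1$, the function $T\circ\Phi_1$ is within $1/10$ of $\cos4\pi kx_1$ in normalized $L^2$, where $k\ge R$.

Between consecutive maxima the cosine is orthogonal to all affine functions. So the mean squared error is at least $1/2$ on every such period that contains no breakpoint. There must therefore be at least $cR$ breakpoints. Each neuron at most doubles the number of linear pieces on a line, so $2^M\ge cR$ and $M\ge cB$. □

**Theorem 4.2.** *Let $\eta>0$. There are constants $C,C_1$ such that the following holds for all $0<\delta,\varepsilon\le1/2$ and $u\in\mathcal U_\varepsilon$.*

*(i) A network of bounded width with real weights expresses $u$ to accuracy $\delta$ with size*

$$M\le C\big(\delta^{-d/2}+\delta^{-\alpha_*-\eta}+B\big).$$

*(ii) If $\varepsilon\le\delta^5$ and $P\ge C_1\ell$, a network with $P$-bit weights does so with depth and size*

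$$L\le C_1\big(B+\log^2(1/\delta)\big),\qquad M\le C\Big(B+\delta^{-\eta}\,\frac{\ell H}{\min\{P,B\}}\Big).$$

*Proof.* Put $l=\log(1/\delta)$. In (i) we may replace $\varepsilon$ by $\min\{\varepsilon,\delta^5\}$. The argument below uses only $B\ge cl$, so it suffices to reach accuracy $C\delta$. Since $\eta$ is arbitrary, we may take it small and lose fixed multiples of it in the exponents. Apply Proposition 2.4 with $\alpha=\alpha_*+\eta$.

*Common part.* The number of packets and their amplitudes are bounded by $\delta^{-C}$. We clip the approximate amplitudes and the final output at bounds of this form. It is then enough to compute phases, sines, cosines and products within $\delta^{C'}$ outside a set of measure $\delta^{C'}$, for a large fixed $C'$.

Lemma 3.3 does this for the phases with $m=O(\ell)$ and $n=O(B)$. The boxes $Q_k$ are dyadic with sides at least $\delta^C$. Hence $\mathbf 1_{Q_k}(x)$ is obtained exactly in $O(l)$ steps from the digits of $x$, outside the same exceptional set. After the initial $O(B)$ steps, each packet thus costs $O(\ell+l^2)$ steps, apart from the evaluation of $g_k$. We process the packets one after another, keeping only $x$, the packed register and the running sum.

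*Proof of (i).* For a fixed integer $\kappa$ we have $\|g_k\|_{H^\kappa}\le Cr_k^{\kappa-1}$. Choose $\kappa$ so large that $\eta'=(\alpha+1)d/(2\kappa)\le\min\{\eta,d/2\}$. Lemma 3.1(iii), applied to real and imaginary parts, approximates $g_k$ in $L^2$ within $\delta(\delta r_k)^\alpha$ in

$$O\big(1+r_k^{d/2}(\delta r_k)^{-\eta'}\big)$$

steps. By (2.11), these errors sum to $O(\delta)$, and the step counts sum to at most

$$CK+C\delta^{-\eta'}\sum_kr_k^{d/2-\eta'}\le C\big(\delta^{-d/2}+\delta^{-\alpha-\eta}\big).$$

The remaining cost is $O(B+K\log B+Kl^2)$. Since $K\log B\le K\log K+2B$ and $K\le C\delta^{-\alpha}$, part (i) follows.

*Proof of (ii).* Since $\ell\le CB$, we may decrease $P$ and assume $P\le CB$. Write $X\lesssim Y$ for $X\le C\delta^{-C\eta}Y$, where the constant in the exponent depends only on $d$.

Divide $Q_k$ uniformly into $n_k$ dyadic cells, with about $r_k\delta^{-\eta}$ cells in each direction. By Bernstein's inequality, Taylor polynomials of a sufficiently large fixed degree approximate the amplitude on each cell within $\delta^{C'}$. Their coefficients in local coordinates are bounded by $\delta^{-C}$ and can be rounded to $O(l)$ bits. By (2.11),

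$$\sum_kn_k\lesssim H,\qquad\sum_k\sqrt{n_k}\lesssim\delta^{-d/2}+\delta^{-\alpha_*},\qquad K\lesssim\delta^{-\alpha_*}\le H/B. \tag{4.3}$$

Let $n_*\ge1$ be a power of two comparable to $PB/l^2$. Split the cells of each packet into blocks of $n_*$ consecutive cells; a packet with fewer cells forms one block. Treat each block as a separate packet. The number of blocks is $K'\lesssim H/B$.

Membership in a block, the cell index and the local coordinates are obtained by reading $O(l)$ digits of $x$. Apply Lemma 3.2 to each of the $O(l)$ coefficient bits. A block of $n'$ cells then costs

$$O\big(l(n'/P+\sqrt{n'})+l^2+\ell\big)$$

steps, including the delivery of its phase. This is $O(L_0)$, where $L_0=B+l^2$. By (4.3), the total cost $X$ of all blocks satisfies

$$X\lesssim\frac HP+\sum_k\sqrt{n_k}+\frac{\sum_kn_k}{\sqrt{n_*}}+K'\ell\lesssim\frac{\ell H}P+\delta^{-d/2}.$$

Form groups of blocks greedily. Close a group when it has $\lfloor P/(2m)\rfloor$ members or when its cost reaches $L_0$. There are at most $1+CK'\ell/P+X/L_0$ groups.

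Each group receives its own copy of the program of Lemma 3.3. It then has $O(L_0)$ steps, and all its weights have $P$ bits if $C_1$ is large. Pad the groups to equal depth, run them in parallel and add their outputs. The depth is $O(L_0)$. Since $L_0\lesssim B$, the size is at most

$$C\big(L_0+L_0K'\ell/P+X\big)\le CB+C\delta^{-C\eta}\big(\ell H/P+\delta^{-d/2}\big).$$

Finally, $\delta^{-C\eta-d/2}\le B+\delta^{-2C\eta}H/B$. □

Let $M(\delta,\varepsilon)$ be the least size that suffices to express every $u\in\mathcal U_\varepsilon$ to accuracy $\delta$, with unrestricted depth and weights. Let $M_P(\delta,\varepsilon)$ be the same quantity for $P$-bit weights.

**Corollary 4.3.** *Let $\delta\le\delta_0$ and $\varepsilon\le1/2$.*

*(i) If $p>\frac12+\frac2d$, then*

$$c\,(\delta^{-d/2}+B)\le M(\delta,\varepsilon)\le C(\delta^{-d/2}+B).$$

*(ii) For every $p>1$, the infimum of all $\gamma$ such that $M(\delta,\varepsilon)\le C_\gamma(\delta^{-\gamma}+B)$ uniformly in $\delta$ and $\varepsilon$ is*

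$$\max\Big\{\frac d2,\ \frac2{2p-1}\Big\}.$$

*In particular, the upper bound in (i) fails for $1<p<\frac12+\frac2d$.*

*(iii) Let $\eta>0$. If $\varepsilon\le\delta^5$ and $C_1\ell\le P\le B$, then*

$$c\,(B+H/P)\le M_P(\delta,\varepsilon)\le C\big(B+\delta^{-\eta}\ell H/P\big).$$

*Proof.* The condition in (i) is equivalent to $\alpha_*<d/2$. All upper bounds follow from Theorem 4.2.

The lower bound in (i) is Theorem 4.1 when $\varepsilon\le\delta^5$. Otherwise $B\le C\delta^{-d/2}$, and Step 3 of that proof suffices, since it holds for every $\varepsilon$.

In (ii), Step 3 forces $\gamma\ge d/2$. Now take $B=\delta^{-\gamma}$ and let $\delta\to0$. Theorem 4.1 gives $\delta^{-(\alpha_*+\gamma)/2}\le C\delta^{-\gamma}$, so $\gamma\ge\alpha_*$.

In (iii), either $M_P\ge H$ or $\log2M_P\le C\ell\le CP$. Theorem 4.1 gives the lower bound in both cases. □

**Remark 4.4.** The depth in Theorem 4.2(ii) is within the order allowed in [8, Thm. 5.3]. At depth $C_1(B+\log^2(1/\delta))$, with real weights, $\delta\le\delta_0$ and $\varepsilon\le\delta^5$, the two theorems show that the optimal size is

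$$B+\frac{\delta^{-d}}B+\delta^{-\alpha_*}$$

up to factors $C\delta^{-\eta}\ell$ in either direction. So the product in (1.1) can be removed without increasing the order of the depth.

## 5. Conclusion, Generalization and Further Results

Choosing $\delta^{-\alpha_*}$ frequencies takes about $B$ bits each, and Theorem 4.1 shows that a network has to store this information. With short weights this forces a product of the kind in (1.1), with exponent $2/(2p-1)$ in place of $1/(p-1)$. With long weights, Lemma 3.3 stores the same information in $O(B)$ numbers and turns the product into a sum.

**5.1. The two-point problem.** The problem treated in [8, Thm. 5.3] is

$$-(au')'=f\ \text{ in }(0,1),\qquad u(0)=0,\quad a(1)u'(1)=g. \tag{5.1}$$

**Theorem 5.1.** *Theorems 4.1 and 4.2 and Corollary 4.3 hold, with $d=1$, for the solutions of (5.1) with coefficients (2.1)–(2.2) and $\|f\|_{L^2}+|g|\le1$.*

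*Proof.* For the lower bounds take $g=0$. The functions $u_0$ and $\tilde u$, and those of Step 3, have compact support in $(0,1)$. The proof of Theorem 4.1 therefore applies with the test space $\{v\in H^1:v(0)=0\}$.

For the upper bounds, $u'=F/a$ with $F(x)=g+\int_x^1f$ and $\|F\|_{H^1}\le C$. Expanding $1/a$ gives

$$u'=\sum_\nu e^{\mathrm ix\sum_m\nu_m\kappa_m}\;\frac{|\nu|!}{\nu!}\,\frac F{a_0}\prod_m\Big(\frac{-c_m}{a_0}\Big)^{\nu_m}.$$

The amplitude of the $\nu$th term has $H^1$ norm at most $C\gamma_\nu$. Extend it boundedly to $H_0^1(-\frac12,\frac32)$. Then (2.7) holds for the single box $Q=(0,1)$, with a one-point set $\Lambda_{Q,\nu}$. Proposition 2.4 and the constructions of Section 4 follow as before. □

For (5.1) the optimal size thus has order $\delta^{-1/2}+|\log\varepsilon|$ when $p>5/2$, and no such bound holds when $p<5/2$. The threshold lies inside the range $p>2$ considered in [8].

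**5.2. What remains open.** We have not decided whether the law $\delta^{-d/2}+B$ holds at $p=\frac12+\frac2d$ itself, for $d\le3$. Below the threshold, with depth and weights both unrestricted, the additive exponent is sharp, but the size is not determined for every pair $(\delta,\varepsilon)$. For $B\ll\delta^{-\alpha_*}$ there is a gap between $B+\sqrt H$ and $\delta^{-\alpha_*}$. Finally, our networks approximate $\nabla u$ by their output. We do not claim the same upper bounds for a scalar ReLU network approximating $u$ in $H^1$.
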